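\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[a4paper,total={6in,8.5in}]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{pt}{Practical Takeaway}[section]

\newcommand{\mP}{\mathcal P}
\newcommand{\hP}{\widehat{\mathcal P}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title[Initialization and Oversmoothing: A Short Proof]{A Short Proof of the Initialization and Oversmoothing Estimates for Graph Neural Networks with ReLU Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article gives a short proof of the estimates of DeZoort and Hanin for output size and oversmoothing in random ReLU graph neural networks of finite width. In second moments, a ReLU acts on a symmetric random vector $z$, up to scale, by choosing between $z$ and $\abs{z}$ with a fair coin. These two vectors have the same length, and $\abs{z}$ is at least as close as $z$ to the top eigenspace of the aggregation operator. Both estimates follow at once, with the original constants and for any symmetric weight distribution of finite variance. Two accompanying inequalities in the original statements are false. We give two-vertex counterexamples and prove substitutes.
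\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
A graph neural network (GNN) alternates between averaging over a graph, mixing features, and applying a non-linearity. DeZoort and Hanin \cite{DH23} studied what many such layers do to an input when the weights are random, the non-linearity is the ReLU, and the widths are finite.\footnote{All numbering and all comments refer to the June 2023 arXiv text of \cite{DH23}.} Their two main theorems address two ways in which a deep network can be badly initialized. We derive both from one identity.

\begin{itemize}
\item[\textbf{(1)}] \textbf{Exponential outputs.} The mean squared output is comparable to a product with one factor per layer, determined by the weight variance and the top eigenvalue of the aggregation operator \cite[Theorem 4.1]{DH23}. This identifies the right form of He-initialization on a graph. See Theorem \ref{thm:He} and Corollary \ref{cor:He}.

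\smallskip
\item[\textbf{(2)}] \textbf{Oversmoothing.} Whatever the weight variances, the features concentrate in the top eigenspace of the aggregation operator at the rate guaranteed for the linear power method \cite[Theorem 4.3]{DH23}. See Theorem \ref{thm:os}.
\end{itemize}

We recover the two-sided bound on outputs, the upper bound on gradients, and the lower bound on the oversmoothing ratio with unchanged constants, under weaker assumptions on the weights. The theorems of \cite{DH23} cannot, however, be proved word for word. Their lower bound on gradients and their upper bound on the oversmoothing ratio are false, and we replace each by a weaker inequality. In addition, their second eigenvalue must be taken in absolute value, and their conclusions at large depth need mild non-degeneracy conditions. For each of these changes we give an example showing that the original wording fails.

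\subsection*{Outline} We fix notation and describe the idea in \S\ref{sec:inf}, and compare it with earlier arguments in \S\ref{sec:lit}. Precise statements appear in \S\ref{sec:results} and the examples in \S\ref{sec:ex}. The proofs, in \S\ref{sec:proofs}, use no outside result beyond the spectral theorem for symmetric matrices.

\section{Informal Overview of Theorems}\label{sec:inf}

\subsection{Definitions and Assumptions}\label{sec:def}
Fix a finite vertex set $V$, widths $n_0,\ldots,n_{L+1}\geq 1$, and a non-zero input $x\in\R^{\abs{V}\times n_0}$. The pre-activations $z^{(\ell)}\in\R^{\abs{V}\times n_\ell}$ are
\begin{equation}\label{eq:z}
z^{(1)}=xW^{(1)},\qquad z^{(\ell+1)}=\mP^{(\ell)}\sigma(z^{(\ell)})W^{(\ell+1)},\quad 1\leq \ell\leq L,
\end{equation}
where $\sigma(t)=\max\{t,0\}$. Both $\sigma$ and $\abs{\cdot}$ act on vectors entrywise, and $\norm{\cdot}$ is the Euclidean or Frobenius norm. We make two assumptions.
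\begin{itemize}
\item All weights are independent. The entries of $W^{(\ell)}\in\R^{n_{\ell-1}\times n_\ell}$ share a law that is symmetric about $0$ and has variance $C_W^{(\ell)}\in(0,\infty)$. In \cite{DH23} this law is Gaussian.
\item Each aggregation operator $\mP^{(\ell)}$ is a non-zero symmetric matrix with non-negative entries. The eigenspace $U$ of its largest eigenvalue $\lambda_1(\mP^{(\ell)})$ does not depend on $\ell$. It may have any dimension.
\end{itemize}
Let $\Pi_1$ be the orthogonal projection onto $U$, and put $Q=I-\Pi_1$. The columns $z_i^{(\ell)}\in\R^V$ of $z^{(\ell)}$ are identically distributed, so the energies
\[
N_\ell=\E\norm{z_i^{(\ell)}}^2,\qquad T_\ell=\E\norm{\Pi_1z_i^{(\ell)}}^2,\qquad R_\ell=\E\norm{Qz_i^{(\ell)}}^2
\]
do not depend on $i$. They satisfy $N_\ell=T_\ell+R_\ell$, and the \emph{oversmoothing ratio} is $r^{(\ell)}=T_\ell/N_\ell$. In the first layer,
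\begin{equation}\label{eq:first}
N_1=C_W^{(1)}\norm{x}^2,\qquad T_1=C_W^{(1)}\norm{\Pi_1x}^2,\qquad r^{(1)}=\norm{\Pi_1x}^2/\norm{x}^2.
\end{equation}

\subsection{Output Size and Oversmoothing at Init}
The statement to be explained is the following.

\begin{theorem}[Informal Statement of Theorems \ref{thm:He} and \ref{thm:os}]
Take the weight variance to be $2/(\text{fan-in}\times\lambda_1(\mP)^2)$. From one layer to the next, the total energy cannot increase and the energy in $U$ cannot decrease. The energy in $U^\perp$ obeys the same contraction bound as under the linear map $\mP/\lambda_1(\mP)$.
\end{theorem}

The reason is the decomposition $2\sigma(z)=z+\abs{z}$ into an odd part and an even part. Since $z$ and $-z$ have the same law, the parts do not interact in second moments and can be treated separately. The odd part is a linear layer. The even part preserves length and, as we will see, maps $U$ into itself. It is also $1$-Lipschitz, so it cannot move a vector away from $U$.

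\begin{pt}
The estimates use only the symmetry and variance of the weights. They therefore apply unchanged to uniform, truncated Gaussian, and random sign initializations.
\end{pt}

\section{Review of Literature}\label{sec:lit}
The only earlier proof of these finite width estimates that we know is that of \cite{DH23}, and we keep its plan of following $T_\ell$ and $R_\ell$ through the layers. That proof works with the entries of the covariance matrix of $z_i^{(\ell)}$, for which it derives a recursion (Proposition 6.5 there). Separate Gaussian lemmas treat the diagonal and off-diagonal entries (Lemmas 6.1 and 6.2). The Perron--Frobenius theorem, applied to each irreducible block of $\mP^{(\ell)}$, supplies a non-negative orthonormal basis of $U$ (Lemma 6.3). A fourth lemma concerns the signs of the off-diagonal entries of the complementary projection (Lemma 6.4). Two expansions in eigenvectors then bound $T_\ell$ and $R_\ell$. In our argument the entrywise analysis, the block decomposition and the choice of bases all disappear. One distance inequality controls both energies, whatever the dimension of $U$.

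That inequality has predecessors in the deterministic theory of oversmoothing. Oono and Suzuki \cite{OS20} proved $\norm{Q\sigma(z)}\leq\norm{Qz}$ when $U$ has a non-negative orthonormal basis. Used directly, this loses a factor of $2$ in $R_\ell$ at every layer. Zhang, Deidda, Higham and Tudisco \cite{ZDHT25} obtain such a bound for one-dimensional $U$ by combining the Lipschitz property with the nearest point property of a projection. We apply the same reasoning to $\abs{\cdot}$, for which the factor of $2$ is not lost. Closest to our Lemma \ref{lem:fold} is the result of Wang, Baker, Hauck and Wang \cite{WBHW24} that, for normalized adjacency matrices with self-loops, $Q\sigma(z)$ lies in the ball with center $Qz/2$ and radius $\norm{Qz}/2$. For those matrices this is equivalent to our distance inequality. They also show that the ReLU can either raise or lower the normalized smoothness of an individual vector, which explains why an average over signs is needed.

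Our other tools are standard. Replacing $u$ by $\abs{u}$ in a Rayleigh quotient is the classical variational route to a non-negative top eigenvector. Sign symmetry is the source of the factor $2$ in He-initialization \cite{HZRS15} and was used at finite width in \cite{HR18}. Splitting the ReLU into odd and even parts is folklore. The link between outputs and Jacobians through homogeneity is noted in a footnote of \cite{DH23}. What we add is the observation that these facts together give the estimates directly.

Finally, Roth \cite{Rot24} presents oversmoothing as an instance of power iteration. Exact almost sure rates for linear GNNs with random weights are found in \cite{CLC25}, and signal propagation in ReLU GNNs of infinite width is studied in \cite{WCZ25}.

\section{Theoretical Results}\label{sec:results}
Following \cite{DH23}, we write
\[
K^{(\ell)}=\E\big[z_i^{(\ell)}(z_i^{(\ell)})^T\big],\qquad G^{(\ell)}=\E\big[D_xz_i^{(\ell)}(D_xz_i^{(\ell)})^T\big].
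\]
Only the following traces will matter:
\[
\tr K^{(\ell)}=N_\ell,\qquad \tr(K^{(\ell)}\Pi_1)=T_\ell,\qquad \tr G^{(\ell)}=\sum_{v\in V}\sum_{k=1}^{n_0}\E\norm{\partial_{x_{v;k}}z_i^{(\ell)}}^2.
\]
Derivatives are computed by the chain rule, with the usual convention $\sigma'(t)=\mathbf 1_{\{t>0\}}$.

\subsection{Output Size and He-Initialization}
Set
\[
a_\ell=\tfrac12C_W^{(\ell+1)}n_\ell\,\lambda_1(\mP^{(\ell)})^2,\qquad A_\ell=a_1\cdots a_\ell.
\]

\begin{theorem}\label{thm:He}
For a network as in \S\ref{sec:def} and $1\leq\ell\leq L$,
\begin{align}
\label{eq:K} A_\ell\tr(K^{(1)}\Pi_1)&\leq\tr K^{(\ell+1)}\leq A_\ell\tr K^{(1)},\\
\label{eq:G} A_\ell\,C_W^{(1)}r^{(1)}&\leq\tr G^{(\ell+1)}\leq A_\ell\tr G^{(1)}.
\end{align}
\end{theorem}

Three of these four inequalities are exactly those of \cite[Theorem 4.1]{DH23}. The lower bound for $G$ stated there has $\tr(G^{(1)}\Pi_1)$ in place of $C_W^{(1)}r^{(1)}$, and is refuted in \S\ref{sec:ex-grad}. The change is a factor independent of depth, so the intended consequence survives. It is the case $a_\ell=1$.

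\begin{corollary}\label{cor:He}
If $\Pi_1x\neq0$ and $C_W^{(\ell+1)}=2/(n_\ell\lambda_1(\mP^{(\ell)})^2)$ for all $\ell\geq1$, then $\tr K^{(\ell)}$ and $\tr G^{(\ell)}$ lie between positive constants independent of $\ell$.
\end{corollary}

\subsection{The Rate of Oversmoothing}
If $U=\R^V$, then $r^{(\ell)}=1$ for all $\ell$, so suppose $U\neq\R^V$. Let $\rho_\ell$ and $\kappa_\ell$ be the largest and smallest values of $\abs{\lambda}/\lambda_1(\mP^{(\ell)})$ over the eigenvalues $\lambda\neq\lambda_1(\mP^{(\ell)})$ of $\mP^{(\ell)}$. For a positive semi-definite operator, these are the ratios written $\lambda_2/\lambda_1$ and $\lambda_{\abs{V}}/\lambda_1$ in \cite{DH23}.

\begin{theorem}\label{thm:os}
Consider a network as in \S\ref{sec:def} with $r^{(1)}>0$. For any weight variances and $1\leq\ell\leq L$,
\begin{equation}\label{eq:lb}
r^{(\ell+1)}\geq\bigg(1+\Big(\frac1{r^{(1)}}-1\Big)\prod_{m=1}^\ell\rho_m^2\bigg)^{-1}
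\end{equation}
and
\begin{equation}\label{eq:ub}
r^{(\ell+1)}\leq1-\big(1-r^{(1)}\big)\prod_{m=1}^\ell\frac{\kappa_m^2}{2}.
\end{equation}
In particular, if every layer uses the same operator $\mP$ and $-\lambda_1(\mP)$ is not an eigenvalue of $\mP$, then $r^{(\ell)}\to1$ exponentially fast.
\end{theorem}

When $r^{(1)}=0$, the bound \eqref{eq:lb} is vacuous. Exponential convergence and Corollary \ref{cor:He} still hold in that case if $U$ contains a strictly positive vector, as it does for normalized adjacency matrices (see \S\ref{sec:os-pf}).

Inequality \eqref{eq:lb} is the oversmoothing estimate of \cite[Theorem 4.3]{DH23}. Inequality \eqref{eq:ub} replaces the bound
\begin{equation}\label{eq:false}
r^{(\ell+1)}\leq r^{(1)}\prod_{m=1}^\ell\bigg(\frac{\lambda_1(\mP^{(m)})}{\lambda_{\abs{V}}(\mP^{(m)})}\bigg)^2
\end{equation}
stated there, which is refuted in \S\ref{sec:ex-ub}. The assertion in \cite[Corollary 4.4]{DH23} that operators close to the identity keep $r^{(\ell)}$ away from $1$ uniformly in depth is derived from \eqref{eq:false}. We do not claim it.

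\section{Examples}\label{sec:ex}
Throughout this section $n_0=1$ and the weights are Gaussian, so the hypotheses of \cite{DH23} hold. The examples play no role in the proofs.

\subsection{The Hypotheses of Theorem \ref{thm:os}}
Suppose $x$ has non-negative entries and $\mP^{(\ell)}=\mP$. Since $\sigma(cu)=\sigma(c)u$ for $u\geq0$, each column of $z^{(\ell+1)}$ is a random multiple of $\mP^\ell x$. Hence
\[
r^{(\ell+1)}=\norm{\Pi_1\mP^\ell x}^2/\norm{\mP^\ell x}^2.
\]
For such inputs \eqref{eq:lb} is an equality when $\abs{V}=2$.

Let $\mP$ be the adjacency matrix of the path on three vertices, and let $x=(0,1,0)^T$. The eigenvalues are $\sqrt2,0,-\sqrt2$, the top eigenvector is $(1,\sqrt2,1)^T/2$, and $r^{(\ell)}=1/2$ for all $\ell$. So the absolute value in $\rho_\ell$ cannot be dropped, and convergence requires more than that $\mP$ not be a multiple of the identity.

Some condition on the input is needed as well. For $\mP=\operatorname{diag}(2,1)$ and $x=(0,1)^T$, we have $r^{(\ell)}=0$ for all $\ell$ and $N_{\ell+1}=4^{-\ell}A_\ell N_1$.

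\subsection{A Counterexample to \eqref{eq:false}}\label{sec:ex-ub}
For $0<s,t<1$, take
\[
\Pi_1=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad \mP^{(1)}=(1-t)I+t\Pi_1,\qquad x=\begin{pmatrix}1\\-s\end{pmatrix}.
\]
The eigenvalues of $\mP^{(1)}$ are $1$ and $1-t$. Every column of $\sigma(z^{(1)})$ is a multiple of a coordinate vector $e$, and for either choice of $e$,
\[
\norm{\Pi_1\mP^{(1)}e}^2=\tfrac12,\qquad\norm{\mP^{(1)}e}^2=\tfrac12\big(1+(1-t)^2\big).
\]
Averaging over the weights as in \eqref{eq:orth} below gives, at any width,
\[
r^{(1)}=\frac{(1-s)^2}{2(1+s^2)},\qquad r^{(2)}=\frac1{1+(1-t)^2}.
\]
At $s=t=1/2$ we get $r^{(2)}=4/5$, while \eqref{eq:false} asserts $r^{(2)}\leq2/5$. Letting $s\to1$ and $t\to0$ shows that the factor $1/2$ in \eqref{eq:ub} is optimal for $\ell=1$.

\subsection{A Counterexample to the Gradient Lower Bound}\label{sec:ex-grad}
Keep the previous example with $s=t=1/2$, and add a layer with $\mP^{(2)}=\Pi_1$. Take $(n_1,n_2,n_3)=(2,1,1)$ and weight variances $1,1,2$. Then $a_1=a_2=1$ and $G^{(1)}=I$, so \cite[Theorem 4.1]{DH23} asserts $\tr G^{(3)}\geq1$.

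Almost surely no entry of $z^{(1)}$ or $z^{(2)}$ vanishes. The derivative of $x\mapsto z^{(3)}$ is then $W^{(3)}\Pi_1S\mP^{(1)}D$, where $S$ and $D$ are diagonal with
\[
S_{vv}=\sigma'(z^{(2)}_v),\qquad D_{vv}=\sum_{j=1}^2\sigma'(x_vW_{1j}^{(1)})W_{1j}^{(1)}W_{j1}^{(2)},\qquad\E D_{vv}^2=1.
\]
Negating $W^{(2)}$ sends $(S,D)$ to $(I-S,-D)$. Therefore
\[
\tr G^{(3)}=\E\Big[\norm{\Pi_1S\mP^{(1)}D}^2+\norm{\Pi_1(I-S)\mP^{(1)}D}^2\Big].
\]
Each column of $\mP^{(1)}$ has entries $3/4$ and $1/4$. The bracket thus equals $\frac12\norm{D}^2$ when the entries of $z^{(2)}$ have the same sign, and $\frac5{16}\norm{D}^2$ otherwise. The second case has positive probability, because $z^{(2)}$ is a non-degenerate Gaussian vector given any $W^{(1)}$ whose entries have opposite signs. Hence $\tr G^{(3)}<\frac12\E\norm{D}^2=1$.

\section{Proofs}\label{sec:proofs}
Fix a layer $\ell$ and write $\mP=\mP^{(\ell)}$ and $\lambda_1=\lambda_1(\mP)$.

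\subsection{Preparatory Results}

\begin{lemma}\label{lem:fold}
The operator norm of $\mP$ is $\lambda_1$. Moreover, for every $z\in\R^V$,
\[
\norm{Q\abs{z}}\leq\norm{Qz}\qquad\text{and}\qquad\norm{\Pi_1\abs{z}}\geq\norm{\Pi_1z}.
\]
\end{lemma}
\begin{proof}
Since $\mP$ has non-negative entries, every $u\in\R^V$ satisfies
\[
\abs{u^T\mP u}\leq\abs{u}^T\mP\abs{u}\leq\lambda_1\norm{u}^2,
\]
which gives the first claim. If $u\in U$, equality holds throughout, so $\abs{u}\in U$. Taking $u=\Pi_1z$, we get
\[
\norm{Q\abs{z}}=\operatorname{dist}(\abs{z},U)\leq\norm{\,\abs{z}-\abs{u}\,}\leq\norm{z-u}=\norm{Qz}.
\]
The inequality for $\Pi_1$ follows by Pythagoras, as $\abs{z}$ and $z$ have the same length.
\end{proof}

In particular $\lambda_1>0$, and $\hP=\mP/\lambda_1$ has operator norm $1$.

\begin{lemma}\label{lem:coin}
Let $z=z_1^{(\ell)}$, and let $y$ equal $z$ or $\abs{z}$ according to an independent fair coin. For every fixed $\abs{V}\times\abs{V}$ matrix $M$,
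\begin{equation}\label{eq:coin}
\E\norm{Mz_i^{(\ell+1)}}^2=a_\ell\,\E\norm{M\hP y}^2.
\end{equation}
\end{lemma}
\begin{proof}
The weights are independent and centered. So if $h_1,\ldots,h_{n_\ell}$ are identically distributed, square integrable vectors determined by the first $\ell$ layers, then
\begin{equation}\label{eq:orth}
\E\Big\lVert\sum_jW_{ji}^{(\ell+1)}h_j\Big\rVert^2=C_W^{(\ell+1)}n_\ell\,\E\norm{h_1}^2.
\end{equation}
With $h_j=M\mP\sigma(z_j^{(\ell)})$ and $2\sigma(z)=z+\abs{z}$, this reads
\[
\E\norm{Mz_i^{(\ell+1)}}^2=\tfrac12a_\ell\,\E\norm{M\hP z+M\hP\abs{z}}^2.
\]
Negating $W^{(\ell)}$ shows that $z$ and $-z$ have the same law. The cross term on the right is odd in $z$, so its mean is zero. What remains is \eqref{eq:coin}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:He}}
Take $M=I$ and $M=\Pi_1$ in \eqref{eq:coin}. Since $\Pi_1\hP=\Pi_1$, Lemma \ref{lem:fold} gives
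\begin{equation}\label{eq:NT}
N_{\ell+1}\leq a_\ell\,\E\norm{y}^2=a_\ell N_\ell,\qquad T_{\ell+1}=a_\ell\,\E\norm{\Pi_1y}^2\geq a_\ell T_\ell.
\end{equation}
Hence $A_\ell T_1\leq T_{\ell+1}\leq N_{\ell+1}\leq A_\ell N_1$, which is \eqref{eq:K}.

For the gradients, let a dot denote $\partial_{x_{v;k}}$ and let $\odot$ be the entrywise product. Negating $W^{(\ell)}$ negates both $z$ and $\dot z$. So \eqref{eq:orth} with $h_j=\mP(\sigma'(z_j^{(\ell)})\odot\dot z_j^{(\ell)})$ gives
\[
\E\norm{\dot z_i^{(\ell+1)}}^2\leq2a_\ell\,\E\norm{\sigma'(z)\odot\dot z}^2
=a_\ell\,\E\Big[\norm{\sigma'(z)\odot\dot z}^2+\norm{\sigma'(-z)\odot\dot z}^2\Big]\leq a_\ell\,\E\norm{\dot z}^2.
\]
Summing over $v,k$ and iterating proves the upper bound in \eqref{eq:G}. Finally, $\sigma(t)=t\sigma'(t)$ and induction on the layer give Euler's identity
\[
z_i^{(\ell+1)}=\sum_{v,k}x_{v;k}\,\partial_{x_{v;k}}z_i^{(\ell+1)}.
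\]
By Cauchy--Schwarz, $\norm{x}^2\tr G^{(\ell+1)}\geq N_{\ell+1}\geq A_\ell T_1$. In view of \eqref{eq:first}, this is the lower bound in \eqref{eq:G}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:os}}\label{sec:os-pf}
Take $M=Q$ in \eqref{eq:coin}. The spectral theorem gives $\kappa_\ell\norm{Qy}\leq\norm{Q\hP y}\leq\rho_\ell\norm{Qy}$. Also $\norm{Qy}\leq\norm{Qz}$ by Lemma \ref{lem:fold}, with equality when the coin selects $z$. Thus
\[
\tfrac12a_\ell\kappa_\ell^2R_\ell\leq R_{\ell+1}\leq a_\ell\rho_\ell^2R_\ell.
\]
Since $T_1>0$, all the $T_\ell$ and $N_\ell$ are positive by \eqref{eq:NT}. Dividing by the inequalities \eqref{eq:NT} gives
\begin{equation}\label{eq:ratios}
\frac{R_{\ell+1}}{T_{\ell+1}}\leq\rho_\ell^2\,\frac{R_\ell}{T_\ell},\qquad\frac{R_{\ell+1}}{N_{\ell+1}}\geq\frac{\kappa_\ell^2}2\,\frac{R_\ell}{N_\ell}.
\end{equation}
As $R_\ell/T_\ell=1/r^{(\ell)}-1$ and $R_\ell/N_\ell=1-r^{(\ell)}$, iteration yields \eqref{eq:lb} and \eqref{eq:ub}. For a fixed $\mP$ without the eigenvalue $-\lambda_1$, the common value of the $\rho_\ell$ is less than $1$, and \eqref{eq:lb} gives exponential convergence.\hfill$\square$

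\medskip
It remains to justify the comment after Theorem \ref{thm:os}. If $U$ contains a strictly positive vector, then $\Pi_1\abs{z}\neq0$ whenever $z\neq0$. For every $x\neq0$, \eqref{eq:coin} then gives $T_2\geq\frac12a_1\E\norm{\Pi_1\abs{z_1^{(1)}}}^2>0$, and we iterate \eqref{eq:NT} and \eqref{eq:ratios} from the second layer.

\end{document}
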